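\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\fM}{\mathfrak M}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\hh}{\widehat h}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hp}{\widehat\psi}
\newcommand{\tw}{\widetilde w}

\begin{document}

\title{\textbf{Worst-Case Minimax Rates for Weighting, Conditional Loss, and Doubly Robust Estimation of Model Performance with a Complex Survey}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk of a prediction model in a target population can be estimated from a labeled source sample and a survey of target covariates by weighting, by modeling the conditional loss, or by a doubly robust combination. We determine how accurate each approach can be when it is fitted in the best possible way. We assume a bounded loss, a bounded density ratio, $2n$ independent source observations, and a survey with effective size $m\le n$ and $K$ independent strata of comparable weight. Rates are worst-case over nuisance models of given sizes and approximation errors. We construct a doubly robust estimator that adapts to the approximation errors and never splits the survey. Its remainder depends on the survey through $M=K\{1+\log(m/K)\}$, and it is minimax among all estimators, up to constants, when $M\ge\log^2n$. The dependence on $M$ is unavoidable even if no variable has a design effect above $1.01$. We also prove lower bounds for all conditional loss estimators and for all weighting estimators, and match them up to logarithmic factors and, for weighting, an additive term $1/K$. In explicit regimes, the doubly robust estimator is $\sqrt n$ consistent while every estimator of the other two types is polynomially slower in the worst case.
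\end{abstract}

\section{Introduction}

A prediction model is often validated in one population and used in another. Under covariate shift \cite{shimodaira}, its expected loss in the target population can be recovered from source outcomes and target covariates. Morrison et al.\ \cite{morrison} compared three ways of doing so: weighting the source losses, averaging a fitted conditional loss over the target sample, and a doubly robust combination of the two. They favored the last because the first two generally converge no faster than their fitted nuisance function, whereas the doubly robust remainder is a product of two errors \cite{dml}. Their theory is for independent observations. Their application used the National Health and Nutrition Examination Survey (NHANES), a stratified cluster sample, for which they gave survey-weighted estimators without large-sample theory.

This leaves two questions. The first is whether double robustness is really needed. Specially fitted weighting estimators \cite{hirano,hirshberg} and outcome regressions \cite{kim} can be much more accurate than the nuisance fits on which they are built, although one nonparametric fit cannot in general be optimal for all functionals at once \cite{bickel}. A comparison therefore requires lower bounds for each whole class of estimators. The second question is how much a survey is worth when nuisance functions are learned from it. The customary answer is the number of respondents divided by the design effect \cite{kish}, but that rule concerns the mean of a variable chosen in advance.

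Doubly robust estimators that combine a survey with a non-probability sample have been developed with parametric models \cite{clw}, with variable selection \cite{yang}, and with cross-fitted machine learning under a product-rate condition in the number of clusters \cite{seaman}. Related limit theory for complex surveys is in \cite{karim,chiba}. These works give sufficient conditions on the nuisance fits. For independent data, lower bounds are known for H\"older models \cite{robins} and for black-box fits of given accuracy \cite{bkw,jin}. Closest to our work, Gu et al.\ \cite{gu1} and Gu \cite{gu2} improved on the product rate by separating approximation error from model complexity, and Hu and Simchi-Levi \cite{hu} proved a matching lower bound. That sharp result concerns the partially linear model, one independent sample, one model for each nuisance function, and unrestricted estimators.

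In this paper, we address both questions in the same worst-case sense, allowing a whole sequence of models for each nuisance function. Under the boundedness and design conditions of Section \ref{sec:setup}, we obtain an explicit rate for each of the three approaches, with upper and lower bounds that agree to the extent stated in Section \ref{sec:lower}. The rates show that a survey has two effective sample sizes. The usual one, $m$, controls the variance. A smaller one, $M$, controls the remainder: in the worst case, a cluster is worth only the logarithm of its size for learning the covariate shift. The rates also identify when double robustness is necessary. For polynomial approximation rates and two independent samples of comparable size, the better of the two simpler approaches is already optimal. With a clustered survey, or with sparse high-dimensional models, both can be polynomially worse than doubly robust estimation.

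\section{Identification and study design}\label{sec:setup}

\subsection{Setup and target of inference}

Let $X$ be a covariate vector, $Y$ an outcome, and $L=L(Y,g(X))\in[0,1]$ the loss of a fixed prediction model $g$. Let $P$ be the distribution of $(X,L)$ in the source population and $Q$ the distribution of $X$ in the target population. We write $PF$ and $QF$ for expectations and $\|F\|=(PF^2)^{1/2}$. The data are $2n$ independent draws $(X_i,L_i)$ from $P$, with $n\ge2$, and an independent survey of the target population that records $X$ and design information.

\paragraph{Identifiability conditions:} We assume the following.
\begin{itemize}
\item[A1.] Exchangeability: the conditional loss $h(X)=\E[L\mid X]$ is the same in both populations.
\item[A2.] Overlap: $Q$ has a density $w$ with respect to the source covariate distribution, and $w\le B$ for a known $B\ge2$.
\end{itemize}
The target population risk is then $\psi=Qh=P(wL)$. The density ratio $w$ is proportional to the inverse odds of participation used in \cite{morrison}, so we call a model for $w$ a participation model.

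\subsection{The survey and the nuisance models}

\paragraph{The survey:} Let $\tQ F$ be the survey-weighted total of $F(X)$ divided by the population size. Our estimators use only the weighted mean $\hQ F=\tQ F/\tQ1$. For an integer $K$ and a number $m$ with $1\le K\le m\le n$, we assume the following.
\begin{itemize}
\item[B1.] Effective sample size: $\E[\tQ F]=QF$ and $\Var[\tQ F]\le QF^2/m$ for every fixed bounded $F$.
\item[B2.] Strata: $\tQ$ is a sum of independent nonnegative random measures, each of total mass at most $2/K$.
\end{itemize}
Sampling within a stratum is otherwise unrestricted. With $K=1$, no independence is assumed at all. Define
\begin{equation}
\Lambda=1+\log(m/K),\qquad M=K\Lambda ,
\end{equation}
so that $\max(K,1+\log m)\le M\le m$.

\paragraph{The nuisance models:} For levels $l=0,\dots,\lceil\log_2n\rceil$, the analyst specifies nested finite libraries $\cH_l$ of functions into $[0,1]$ and $\cW_l$ of functions into $[0,B]$. Each has at most $\exp(2^l)$ members. Examples are discretized regression models, trees, or networks of increasing size. We describe their accuracy as follows.
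\begin{itemize}
\item[B3.] Approximation: for nonincreasing sequences $e_l,f_l\in(0,1]$,
\[
\min_{u\in\cH_l}\|h-u\|\le e_l,\qquad \min_{v\in\cW_l}\|w-v\|\le Bf_l .
\]
\end{itemize}
The choice $e_l\equiv1$ leaves $h$ unrestricted, and $f_l\equiv1$ leaves $w$ unrestricted. Thus B3 allows either model to be misspecified. Below, $C$ denotes a constant that depends only on $B$, and $c>0$ a universal constant.

\section{Estimation of the target population risk}

\subsection{Three classes of estimators}

A \emph{conditional loss estimator} is any estimator $\hQ\hh$ in which $\hh$ is a real-valued function computed from the source sample. A \emph{weighting estimator} is any estimator $\gamma_0+\sum_i\gamma_iL_i$ whose real coefficients are computed from the source covariates and the survey. Both may use both libraries and may be randomized. These classes contain the corresponding estimators of \cite{morrison}, however their nuisance functions are fitted. The third class consists of all estimators.

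Put
\[
s_l=\sqrt{2^l/n},\qquad t_l=\sqrt{2^l/M},\qquad \theta_l=\sqrt{2^l/m}+\min(t_l,\,t_l^2/e_l).
\]
The rates for the three classes involve the sums
\begin{align}
\cR_{CL}&=\sum_{l:\ e_l>s_l}s_lf_l,\qquad\qquad \cR_{IW}=\sum_{l:\ f_l>\theta_l}e_l\theta_l,\\
\cR_{DR}&=\sum_{l:\ e_l>s_l\text{ or }f_l>t_l}\min(s_l,e_l)\min(t_l,f_l).
\end{align}
Informally, $s_l$ is the size of a level-$l$ component of $h$ that the source sample cannot find, and $t_l$ is the size of a level-$l$ component of $w$ that the survey cannot find. To mislead a doubly robust estimator, a component must escape both samples. To mislead an estimator of either simpler type, it need only escape one.

Let $l_h$ be the first level with $e_l\le s_l$ and $l_w$ the first level with $f_l\le t_l$. Put $\epsilon_h=s_{l_h}$ and $\epsilon_w=t_{l_w}$.

\subsection{A doubly robust estimator for survey data}

Fix a confidence parameter $\zeta\ge1$ and let $\kappa=1/(8B)$. Write $[a]_T$ for $a$ truncated to $[-T,T]$, and $[a]=[a]_{1/2}$. Let $P_n$ be the empirical measure of the second half of the source sample and $\|F\|_n=(P_nF^2)^{1/2}$.

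A \emph{test of level $l$} is a function $\phi(x,z)$ of the covariates and a predicted loss $z\in[0,1]$ that has one of the forms
\[
\kappa2^j\sqrt n\,(u-u'),\quad u,u'\in\cH_l\cup\{z\};\qquad
\kappa2^j\sqrt M\,(v-v'),\quad v,v'\in\cW_l\cup\{0\},
\]
with $j\in\{0,\dots,2l\}$. Each test is listed with its level, and we write $k_\phi=2^l$. The tests of level $l$ are closed under negation and number at most $\exp(4\cdot2^l)$.

\paragraph{Step 1, the conditional loss:} Use the first half of the source sample. Start with $V_{\phi,0}=\exp(-5k_\phi)$. For $i=1,\dots,n$, let $h_i(x)$ be the smallest $z\in[0,1]$ with
\[
\sum_\phi V_{\phi,i-1}\,[\phi(x,z)/\sqrt n]\le0,
\]
or $1$ if there is none. Then update
\[
V_{\phi,i}=V_{\phi,i-1}(1+\xi_{\phi,i}),\qquad \xi_{\phi,i}=[\phi(X_i,h_i(X_i))/\sqrt n]\,\{L_i-h_i(X_i)\}.
\]
Give each individual an extra independent covariate $I$, uniform on $\{1,\dots,n\}$, and set $\hh=h_I(X)$. The measures $P$, $Q$, $\tQ$, and $\hQ$ average over $I$ exactly, and $P_n$ uses the drawn values. From now on, $\phi$ stands for $\phi(X,\hh)$.

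\paragraph{Step 2, a pilot density ratio:} Let $(\widehat l,\tw)$ minimize
\[
P_nv^2-2\hQ v+2000B^2\zeta t_l^2\qquad\text{over $l$ and $v\in\cW_l$}.
\]

\paragraph{Step 3, calibration:} Put $q_\phi=\sqrt M\,\hQ[\phi/\sqrt M]$ and $\tau_\phi=B(P_n\phi^2+100\zeta k_\phi)$. Let $\hg\in\mathbb R^n$ minimize $\|\gamma-\tw\|_n$ subject to
\[
|P_n(\gamma\phi)-q_\phi|\le2\tau_\phi/\sqrt M\qquad\text{for all tests }\phi .
\]
Take $\hg=\tw$ if the constraints are infeasible. The doubly robust estimator is
\begin{equation}
\hp_{DR}=\hQ\hh+P_n\{\hg(L-\hh)\}.
\end{equation}
Our conditional loss estimator is $\hp_{CL}=\hQ\hh$, with Step 1 run using $1$ in place of $M$. Neither estimator uses $e_l$ or $f_l$.

Step 1 is a form of defensive forecasting \cite{vovk}. It produces a multiaccurate fit in the sense of \cite{hebert,kim}. Step 2 is least-squares density ratio estimation \cite{kanamori}. Step 3 is approximate calibration \cite{deville,zubizarreta}; a minimal correction of a pilot fit is also used in \cite{gu1,gu2}. We impose the constraints at all levels simultaneously, and scale the truncation and tolerances to $M$.

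\subsection{Properties of the estimators}

We prove the following results in the Appendix.

\begin{theorem}\label{thm:upper}
If A1, A2, and B1 through B3 hold, then the following statements hold with probability at least $1-C/\zeta-4/m$.
\begin{itemize}
\item[1.] (Nuisance errors) The fits in $\hp_{DR}$ satisfy $\|\hh-h\|^2+\|\hh-h\|_n^2\le C\zeta\epsilon_h^2$ and $\|\hg-w\|_n^2\le C\zeta\epsilon_w^2$.
\item[2.] (Representation) $\hp_{DR}-\psi=(\hQ-Q)\hh+(P_n-P)\{w(L-\hh)\}+Re$, where
\[
|Re|\le C\zeta(\cR_{DR}+\epsilon_w/\sqrt n).
\]
\item[3.] (Rates) $|\hp_{DR}-\psi|\le C\zeta(m^{-1/2}+\cR_{DR})$ and $|\hp_{CL}-\psi|\le C\zeta(m^{-1/2}+\cR_{CL})$.
\end{itemize}
\end{theorem}

The usual Cauchy--Schwarz argument would bound the remainder by $\epsilon_h\epsilon_w$. The sum $\cR_{DR}$ can be polynomially smaller. This matters for surveys, because $\epsilon_w$ is never below $M^{-1/2}$.

For inference, exchange the two halves of the source sample and average the two estimates. Call the result $\bar\psi$, and let $\bar h$ be the average of the two fitted conditional losses. Let $\widehat V(F)$ be a survey variance estimator for $\hQ F$. We require it to be a nonnegative quadratic form in $F$, with $m\widehat V(F)/QF^2$ bounded in probability uniformly in $F$. Define
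\[
\widehat{se}^{\,2}=\widehat V(\bar h)+\frac1{(2n)^2}\sum_{i=1}^{2n}\hg_i^2(L_i-\hh_i)^2,
\]
where $\hh_i$ is the out-of-fold prediction. Let $\psi^*$ and $se^*$ be the same statistics computed with the true $h$ and $w$.

\begin{corollary}\label{cor:inf}
Suppose the conditions of Theorem \ref{thm:upper} hold with $B$ fixed, $m\to\infty$, and $\zeta\to\infty$, and that $\zeta(\epsilon_h+\epsilon_w+\sqrt m\,\cR_{DR})\to0$. Then $\bar\psi-\psi^*$ and $\widehat{se}-se^*$ are both $o_P(m^{-1/2})$. If also $\sqrt m\,se^*$ is bounded away from zero in probability and $(\psi^*-\psi)/se^*$ has a limiting distribution, then $(\bar\psi-\psi)/\widehat{se}$ has the same limit.
\end{corollary}

The number of strata may stay fixed in this corollary. For weighting, let $\overline{\cR}_{IW}$ be the sum $\cR_{IW}$ computed with $K$ in place of $M$. It satisfies $\overline{\cR}_{IW}\le\Lambda\cR_{IW}$.

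\begin{theorem}\label{thm:iw}
Suppose that A1, A2, and B1 through B3 hold, and that $e_l$ and $f_l$ are known. There is a weighting estimator such that, with probability at least $0.9-4/m$,
\[
|\hp_{IW}-\psi|\le C(m^{-1/2}+K^{-1}+\overline{\cR}_{IW}).
\]
\end{theorem}

\section{Limits of the three approaches}\label{sec:lower}

Fix $n,m,K,B$ and the sequences $e_l,f_l$. For given libraries and a class of estimators, the \emph{minimax error} is the infimum of those $\delta$ for which some estimator in the class satisfies $\Pr[|\hp-\psi|\le\delta]\ge2/3$ whenever A1, A2, and B1 through B3 hold. As in \cite{hu}, we take its supremum over libraries, here on any covariate space. We call the result $\fM_{all}$, $\fM_{CL}$, or $\fM_{IW}$, according to the class.

Our lower bounds use a textbook design, which we call the \emph{standard design}. It has $K$ strata of equal size. Two clusters are drawn with replacement from each stratum, and $\lceil m/K\rceil$ respondents are drawn with replacement from each sampled cluster. All respondents have equal weight.

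For each of the three sums, let $\cR^+$ be its part over the levels with $2^l\ge C_0\log n$. Here $C_0$ is a universal constant that we have not optimized.

\begin{theorem}\label{thm:lower}
For all $1\le K\le m\le n$ and all nonincreasing sequences $e_l,f_l\in(0,1]$,
\begin{itemize}
\item[1.] (All estimators) $\fM_{all}\ge c(m^{-1/2}+\cR_{DR}^+)$.
\item[2.] (Conditional loss estimators) $\fM_{CL}\ge c(m^{-1/2}+\cR_{CL}^+)$.
\item[3.] (Weighting estimators) $\fM_{IW}\ge c(m^{-1/2}+\cR_{IW}^+)$.
\end{itemize}
These bounds hold even if the source covariate distribution is known, the survey has the standard design with stratum and cluster labels observed, and every function of $X$ has design effect at most $1.01$. Part 2 holds even for a simple random sample from the target population.
\end{theorem}

The omitted levels contribute at most $C\log n/\sqrt{nM}$ to $\cR_{DR}$ and $C\sqrt{\log n/n}$ to $\cR_{CL}$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give
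\begin{align}
\fM_{all}&\asymp m^{-1/2}+\cR_{DR}&&\text{if }M\ge\log^2n,\\
\fM_{CL}&\asymp m^{-1/2}+\cR_{CL}&&\text{if }n\ge m\log n .
\end{align}
(For bounded $m$, the upper bounds are trivial.) Without the side conditions, the gaps are at most factors of order $\log n$ and $\sqrt{\log n}$. For weighting, the upper bound of Theorem \ref{thm:iw} is at most $C\log n\,(m^{-1/2}+\cR^+_{IW}+K^{-1})$.

The reason for $M$ is simple. Suppose that in each cluster a small random fraction of the covariates is constant. This has almost no effect on the variance of any one mean. But a covariate that is truly shifted in a few strata then looks like many others that happen to be constant in the sampled clusters. Each further cluster reduces the logarithm of the number of such candidates only by an amount of order $\Lambda$.

\section{Comparison of the approaches in two examples}

\subsection{Polynomial approximation rates}

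Let $m=n$, $e_l=2^{-l/\alpha}$, and $f_l=2^{-l/\beta}$. Up to constants, these are the approximation errors of classes with metric entropies $\epsilon^{-\alpha}$ and $\epsilon^{-\beta}$. An exponent below $2$ gives a finite entropy integral, as in the usual Donsker conditions. In this subsection, constants may depend on $\alpha$ and $\beta$.

If $\beta<2$, then
\[
\sqrt n\,\cR_{DR}\le\sum_l\min\{2^l/\sqrt M,\ 2^{l(1/2-1/\beta)}\}\longrightarrow0 .
\]
Corollary \ref{cor:inf} then applies for every $\alpha$ and every $K\ge1$, and $\hp_{CL}$ is also $\sqrt n$ consistent. A simple model for the conditional loss does not give the same protection.

\begin{corollary}\label{cor:poly}
Let $\alpha<2<\beta$, and let $K\ge n^\eta$ for a fixed $\eta>0$. As $n\to\infty$,
\begin{gather*}
\fM_{CL}\asymp n^{-\frac{\alpha+\beta}{\beta(2+\alpha)}},\qquad
\fM_{all}\asymp n^{-1/2}+\min\Big\{\frac{n^{\alpha/(2+\alpha)}}{\sqrt{nM}},\ n^{-\frac{\alpha+\beta}{\beta(2+\alpha)}}\Big\},\\
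n^{-1/2}+M^{-\frac2{2+\alpha}}\ \lesssim\ \fM_{IW}\ \lesssim\ n^{-1/2}+K^{-\frac2{2+\alpha}} .
\end{gather*}
\end{corollary}

Here no conditional loss estimator attains the $\sqrt n$ rate in the worst case. Weighting attains it with about $n^{(2+\alpha)/4}$ strata. The doubly robust estimator attains it once $M\gtrsim n^{2\alpha/(2+\alpha)}$, a strictly smaller power, and below that threshold no estimator does. For example, take $\alpha=1/2$, $\beta=4$, and $K\asymp n^{2/5}$. Up to logarithms, the rates are $n^{-8/25}$ for weighting, $n^{-9/20}$ for conditional loss estimation, and $n^{-1/2}$ for doubly robust estimation. The product $\epsilon_h\epsilon_w$ would give only $n^{-7/15}$.

This advantage is due to clustering. If $K=m=n$ and $\alpha,\beta\ne2$, then $\min(\fM_{CL},\fM_{IW})\asymp\fM_{all}$. Indeed, suppose $\beta\le\alpha$. If $\beta<2$, then $\cR_{CL}\lesssim n^{-1/2}$. If $\beta>2$, then $\cR_{CL}$ has the order of its last term, which is comparable to a term of $\cR^+_{DR}$. The case $\alpha\le\beta$ is symmetric, because now $s_l=t_l\le\theta_l\le2s_l$.

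\subsection{Sparse regression models}

The nuisance models in the application of \cite{morrison} were main effects logistic regressions. Consider their high-dimensional version, with $X\in[-1,1]^p$,
\[
h(X)=\operatorname{expit}(\vartheta_h^\top X),\qquad w(X)=\exp(\vartheta_w^\top X).
\]
Each coefficient vector has at most $d$ nonzero entries, all in $[-1,1]$. The next result concerns this specific model in place of B3, with no supremum over libraries.

\begin{corollary}\label{cor:sparse}
Let $d\ge2$, $p\ge n^{C_0}$, and $k=d\log p\le M$. Under A1, A2, B1, and B2, with no further condition on the covariate distribution, the minimax errors have the following orders:
\[
\begin{array}{ll}
\text{all estimators:}& m^{-1/2}+k/\sqrt{nM};\\[2pt]
\text{conditional loss estimators:}& m^{-1/2}+\sqrt{k/n};\\[2pt]
\text{weighting estimators:}& \text{between }\sqrt{k/m}+k/M\text{ and }\sqrt{k/m}+k/K .
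\end{array}
\]
The estimator $\hp_{DR}$ attains the first rate even if only one of the two models is correct, without knowing which.
\end{corollary}

When $m\asymp n$, the familiar requirement $d\log p\lesssim\sqrt n$ for $\sqrt n$ consistency thus becomes $d\log p\lesssim\sqrt M$.

\section{Discussion}

Our results make the case for double robustness in \cite{morrison} precise. The slow convergence of generic weighting and conditional loss estimators can sometimes be removed by fitting them differently. In the regimes identified above it cannot, and the two samples must be used jointly. The results also show that small design effects do not justify treating a survey as a random sample when models are selected from it. With few strata, a simple participation model protects $\sqrt n$ inference better than an equally simple model for the conditional loss.

There are several limitations. Theorem \ref{thm:lower} is a worst-case statement, and particular models or populations can be easier. For instance, B1 alone controls the means of all unit vectors in a fixed $D$-dimensional subspace of $L_2(Q)$ to order $\sqrt{D/m}$. The bounds for weighting do not match up to constants in general. We assume independent source observations and unbiased survey weights, so errors in nonresponse adjustment are not covered. Finally, our estimators enumerate the libraries and use conservative constants. They establish what is statistically attainable, and practical versions remain to be developed.

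\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of key results}

Throughout, $u_l\in\cH_l$ and $v_l\in\cW_l$ are members closest to $h$ and $w$ in $\|\cdot\|$. They are not random.

\subsection{Concentration of survey means}

The following is Bennett's argument \cite{bennett}, evaluated at two values of the exponential parameter.

\begin{lemma}\label{lem:conc}
Assume B1 and B2. For fixed $G$ with $|G|\le1$ and $y>0$, each of the following holds with probability at least $1-2\exp(-y)$:
\begin{align}
|\tQ G-QG|&\le QG^2/8+8y/M,\label{eq:offset}\\
|\tQ G-QG|&\le C\{(y\,QG^2/m)^{1/2}+y/K\}.\label{eq:bern}
\end{align}
\end{lemma}

\begin{proof}
The difference $\tQ G-QG$ is a sum of independent centered terms bounded by $4/K$, with total variance at most $QG^2/m$. Since $\exp(a)\le1+a+a^2\exp(|a|)/2$, Chernoff's bound gives, for any $\lambda>0$,
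\[
|\tQ G-QG|\le\frac{\lambda}{2m}\exp(4\lambda/K)\,QG^2+\frac y\lambda
\]
with the stated probability. At $\lambda=M/8$, the coefficient of $QG^2$ is $\Lambda\exp(1-\Lambda/2)/16\le1/8$. This gives \eqref{eq:offset}. The choice $\lambda=\min\{K,(ym/QG^2)^{1/2}\}$ gives \eqref{eq:bern}.
\end{proof}

We work on the event $\tQ1\ge1/2$, which has probability at least $1-4/m$. On it, $|\hQ G-QG|\le2|\tQ(G-QG)|$. Hence, for $|G|\le1/2$, both bounds hold for $\hQ$ with their right sides doubled, and so does Chebyshev's inequality. The lemma also applies to $P_n$, with $K=m=M=n$. Applied to $G^2$, where $|G|\le1/2$, it gives
\begin{equation}\label{eq:norm}
|P_nG^2-PG^2|\le PG^2/32+8y/n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:inf}}

We apply Markov's or Chebyshev's inequality a bounded number of times, each with failure probability $1/\zeta$. We also use $|a-[a]|\le a^2/2$.

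\paragraph{The fitted conditional loss.} The sum that defines $h_i(x)$ is continuous in $z$. At $z=h_i(x)$, either it is zero, or it is negative and $z=0$, or it is positive and $z=1$. In each case $\sum_\phi V_{\phi,i-1}\xi_{\phi,i}\le0$. Thus $\sum_\phi V_{\phi,n}\le\sum_\phi V_{\phi,0}\le\sum_l\exp(-2^l)<1$, and
\[
\prod_i(1+\xi_{\phi,i})\le\exp(5k_\phi)\qquad\text{for every }\phi .
\]
Fix $\phi$. Put $G_i=[\phi(\cdot,h_i)/\sqrt n]$ and $A_i=P\{G_i(h-h_i)\}-2PG_i^2$. For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. The conditional mean of $(1+\xi_{\phi,i})^{-1}$ given the past is therefore at most $\exp(-A_i)$. It follows that $\prod_i\exp(A_i)/(1+\xi_{\phi,i})$ has mean at most one, so $\E\exp(\sum_iA_i)\le\exp(5k_\phi)$.

By Markov's inequality and a union bound, $\sum_iA_i\le10\zeta k_\phi$ for all $\phi$, except with probability $2\exp(-\zeta)$. Dividing by $n$ and using both $\phi$ and $-\phi$, we obtain
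\begin{equation}\label{eq:ma}
\big|P\{[\phi/\sqrt n](h-\hh)\}\big|\le2P[\phi/\sqrt n]^2+10\zeta k_\phi/n .
\end{equation}
The test $\kappa\sqrt n(u_{l_h}-\hh)$ is not affected by the truncation. For it, \eqref{eq:ma} gives
\[
\|u_{l_h}-\hh\|^2-e_{l_h}\|u_{l_h}-\hh\|\le2\kappa\|u_{l_h}-\hh\|^2+10\zeta\epsilon_h^2/\kappa .
\]
Hence $\|u_{l_h}-\hh\|^2$ and $\|h-\hh\|^2$ are at most $C\zeta\epsilon_h^2$.

\paragraph{The tests on the remaining data.} Condition on the first half of the source sample, so that the tests are fixed functions. Put $G=[\phi/\sqrt M]$, $G'=[\phi/\sqrt n]$, and $y=5\zeta k_\phi$. Apply \eqref{eq:offset} to $G$ in the survey, and to $wG/B$ and $G'(h-\hh)$ in the source. Apply \eqref{eq:norm} to $G$ and $G'$. These bounds hold for all tests, except with probability $20\exp(-\zeta)$.

Using $P(wG)=QG$, $QG^2\le BPG^2$, and $M\le n$, we get
\[
\frac{|P_n(w\phi)-q_\phi|}{\sqrt M}\le\frac{BP_n\phi^2}{2M}+\frac{3B}8PG^2+\frac{(8B+16)y}M .
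\]
By \eqref{eq:norm}, $\frac38PG^2\le P_n\phi^2/(2M)+4y/M$. This proves the first inequality below. The second follows in the same way from \eqref{eq:ma}:
\begin{equation}\label{eq:tests}
|P_n(w\phi)-q_\phi|\le\tau_\phi/\sqrt M,\qquad |P_n\{\phi(h-\hh)\}|\le C\tau_\phi/\sqrt n .
\end{equation}
Also, \eqref{eq:norm} gives $\|u_{l_h}-\hh\|_n^2\le C\zeta\epsilon_h^2$. Markov's inequality for $\|h-u_{l_h}\|_n^2$ then gives $\|h-\hh\|_n^2\le C\zeta\epsilon_h^2$.

\paragraph{The pilot.} For $\Delta\in\cW_l-\cW_l$, the test $\kappa\sqrt M\Delta$ is not truncated in $q_\phi$. By \eqref{eq:tests},
\[
|P_n(w\Delta)-\hQ\Delta|\le\|\Delta\|_n^2/8+800B^2\zeta t_l^2 .
\]
Up to a constant, the unpenalized criterion in Step 2 equals $\|v-w\|_n^2-2\{\hQ v-P_n(wv)\}$. Compare $\tw$ with $v_{l_w}$, and use the last display at level $\max(\widehat l,l_w)$. This yields
\begin{equation}\label{eq:pilot}
\tfrac12\|\tw-w\|_n^2+400B^2\zeta t_{\widehat l}^2\le\tfrac32\|v_{l_w}-w\|_n^2+3600B^2\zeta\epsilon_w^2\le C\zeta\epsilon_w^2 ,
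\end{equation}
where the last step is Markov's inequality.

\paragraph{The weights.} By \eqref{eq:tests}, $w$ is feasible in Step 3. Since $\hg$ is the projection of $\tw$ on a convex set containing $w$, we have $\|\hg-w\|_n\le\|\tw-w\|_n$. This completes Part 1.

The feasible set is the polyhedron defined by $P_n(\gamma\phi)\le q_\phi+2\tau_\phi/\sqrt M$ for all $\phi$. Therefore $\tw-\hg=\sum_\phi\nu_\phi\phi$, where $\nu_\phi\ge0$ vanishes unless the constraint is active. For an active constraint, \eqref{eq:tests} gives $P_n\{(\hg-w)\phi\}\ge\tau_\phi/\sqrt M$. Hence
\[
\sum_\phi\nu_\phi\tau_\phi/\sqrt M\le P_n\{(\tw-\hg)(\hg-w)\}\le\|\tw-w\|_n^2/4 .
\]
Combining this with \eqref{eq:pilot} and the second bound in \eqref{eq:tests}, we obtain
\begin{equation}\label{eq:corr}
|P_n\{(\hg-\tw)(h-\hh)\}|\le C\zeta\sqrt{M/n}\,\epsilon_w^2=C\zeta s_{l_w}t_{l_w}.
\end{equation}

\paragraph{Choosing the scale of a test.} Let $\|\cdot\|_\bullet$ be $\|\cdot\|$ or $\|\cdot\|_n$. Let $D$ be a linear functional with $|D\phi|\le C(\|\phi\|_\bullet^2+\zeta k_\phi)$ for all tests. Suppose that $\kappa2^j\sqrt N\Delta$, $0\le j\le2l$, are tests of level $l$, and let $0<\eta\le\sqrt{2^l/N}$. Taking the largest $j\le2l$ with $2^j\eta\le\sqrt{2^l/N}$ gives
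\begin{equation}\label{eq:link}
|D\Delta|\le C\big\{2^{l/2}(\|\Delta\|_\bullet^2/\eta+\zeta\eta)+\zeta2^{-l}/\sqrt N\big\}.
\end{equation}

\paragraph{The remainder.} Since $\psi=Q\hh+P\{w(L-\hh)\}$, the representation in Part 2 holds with
\[
Re=P_n\{(\hg-w)(L-h)\}+P_n\{(\hg-w)(h-\hh)\}=R_1+R_2 .
\]
The weights do not use the losses in the second half. Conditional Chebyshev thus gives $|R_1|\le C\zeta\epsilon_w/\sqrt n$. For $R_2$ we distinguish two cases.

Suppose first that $l_h\le l_w$. Write
\[
h-\hh=(u_{l_h}-\hh)+\sum_{l=l_h}^{l_w-1}(u_{l+1}-u_l)+(h-u_{l_w}).
\]
The functional $DF=\sqrt MP_n\{(\hg-w)F\}$ satisfies $|D\phi|\le3\tau_\phi$. Apply \eqref{eq:link} with $N=n$, taking $\eta=s_{l_h}$ for the first difference and $\eta=e_l$ for $u_{l+1}-u_l$. We have $\E\|u_{l+1}-u_l\|_n^2\le4e_l^2$, so one application of Markov's inequality controls the whole sum. For the last difference, use Cauchy--Schwarz and Markov's inequality. The result is
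\[
|R_2|\le C\zeta\Big\{s_{l_h}t_{l_h}+\sum_{l=l_h}^{l_w}e_lt_l+(nM)^{-1/2}\Big\}.
\]
The terms with $l_h\le l<l_w$ belong to $\cR_{DR}$. The term with $l=l_w$ is at most $\sqrt2$ times its predecessor, or at most $s_{l_h}t_{l_h}$ if $l_h=l_w$. Finally, $s_{l_h}t_{l_h}$ is twice the term of $\cR_{DR}$ at level $l_h-1$, or equals $(nM)^{-1/2}$ if $l_h=0$.

Suppose next that $l_w<l_h$. Write
\[
\hg-w=(\hg-\tw)+(\tw-v_{l_w})-\sum_{l=l_w}^{l_h-1}(v_{l+1}-v_l)+(v_{l_h}-w).
\]
The first difference is covered by \eqref{eq:corr}. Apply \eqref{eq:link} with $N=M$ and $DF=\sqrt nP_n\{F(h-\hh)\}$. For the second difference take $l=\max(\widehat l,l_w)$ and $\eta=t_l$, and use \eqref{eq:pilot}. For $v_{l+1}-v_l$ take $\eta=f_l$. Treating the sum and the last difference as before gives
\[
|R_2|\le C\zeta\Big\{s_{l_w}t_{l_w}+\sum_{l=l_w}^{l_h}s_lf_l+(nM)^{-1/2}\Big\}.
\]
In both cases $|R_2|\le C\zeta\{\cR_{DR}+(nM)^{-1/2}\}$. Since $M^{-1/2}\le\epsilon_w\le\sqrt2$, Part 2 follows. Conditional Chebyshev for the two leading terms gives the rate of $\hp_{DR}$.

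\paragraph{The conditional loss estimator.} Its error is $(\hQ-Q)\hh-P\{w(h-\hh)\}$. The first paragraph of the proof is unchanged when $M$ is replaced by $1$. By \eqref{eq:ma}, inequality \eqref{eq:link} applies to $DF=\sqrt nP\{F(h-\hh)\}$, with the population norm and $N=1$. Write
\[
w=v_0+\sum_{l<l_h}(v_{l+1}-v_l)+(w-v_{l_h}).
\]
Take $\eta=1$ for $v_0$ and $\eta=f_l$ for $v_{l+1}-v_l$, and use Cauchy--Schwarz for the last term. This gives
\[
|P\{w(h-\hh)\}|\le C\zeta\Big(n^{-1/2}+\sum_{l\le l_h}s_lf_l\Big)\le C\zeta(n^{-1/2}+\cR_{CL}).
\]
Chebyshev's inequality for $(\hQ-Q)\hh$ completes Part 3. \qed

\paragraph{Proof of Corollary \ref{cor:inf}.} By Part 1 and conditional Chebyshev, replacing $\hh$ by $h$ in the two leading terms of Part 2 changes them by $o_P(m^{-1/2})$. The remainder has the same order. Averaging over the two halves proves the claim for $\bar\psi$. By the triangle inequality for seminorms, $|\widehat{se}-se^*|$ is at most $\widehat V(\bar h-h)^{1/2}$ plus, for each half, $n^{-1/2}(\|\hg-w\|_n+B\|\hh-h\|_n)$. Each term is $o_P(m^{-1/2})$. Slutsky's theorem gives the last claim. \qed

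\subsection{Proof of Theorem \ref{thm:iw}}

In this proof, $t_l$ and $\theta_l$ are computed with $K$ in place of $M$. Add a level $-1$ with $e_{-1}=1$, $\cH_{-1}=\{0\}$, and $u_{-1}=0$. Let $J$ be the first level $l\ge0$ with $f_l\le\theta_l$. For a constant $A$ chosen below, put $\lambda=e_J/(A\theta_J)$ and
\[
\mathcal G_l=\cH_{l+1}-\cH_l\quad(-1\le l<J),\qquad \mathcal G_J=\{[\lambda(v-v')]_1:v,v'\in\cW_J\}.
\]
These functions are bounded by one, and $\log|\mathcal G_l|\le3\cdot2^l$. Let $T_l=\min(1,e_l/t_l)$.

\paragraph{The true weights are approximately balanced.} For $F\in\mathcal G_l$, put $G=[F]_{T_l}$. Apply \eqref{eq:bern} in both samples and \eqref{eq:norm} in the source, to rescaled versions of $G$ and $wG$, with $y=20\cdot2^l$. Except with probability $0.01$, for all $l$ and $F$,
\[
|P_n(wG)-\hQ G|\le C\{\|F\|_n\sqrt{2^l/m}+T_lt_l^2\}.
\]
Here $T_lt_l^2\le e_l\theta_l$. If $T_l=1$, then $G=F$. Otherwise $t_l\le\theta_l$, and $|P_n\{w(F-G)\}|\le B\|F\|_n^2/T_l\le B\theta_l\|F\|_n^2/e_l$. Thus $\gamma=w$ satisfies
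\begin{equation}\label{eq:bal}
|P_n(\gamma F)-\hQ[F]_{T_l}|\le C_1\theta_l(e_l+\|F\|_n^2/e_l)\qquad(F\in\mathcal G_l,\ -1\le l\le J),
\end{equation}
where $C_1$ depends only on $B$ and not on $A$. Set $A=4C_1+40B$. By Markov's inequality, except with probability $0.03$,
\begin{gather*}
\|w-v_J\|_n\le10Bf_J,\qquad\|h-u_J\|_n\le10e_J,\\
\sum_{l<J}\theta_l\|u_{l+1}-u_l\|_n^2/e_l\le400\sum_{l<J}e_l\theta_l .
\end{gather*}

\paragraph{The estimator.} Let $\gamma$ have the smallest norm among vectors that satisfy \eqref{eq:bal} and lie within $10Bf_J$ of some $v\in\cW_J$. Take $\gamma=0$ if there is none, and put $\hp_{IW}=P_n(\gamma L)$. On the events above $w$ is eligible, so $\|\gamma\|_n\le B$. We have
\[
\hp_{IW}-\psi=P_n\{\gamma(L-h)\}+(P_n-P)(wh)+P_n\{(\gamma-w)h\}.
\]
The first two terms are at most $C/\sqrt n$ in absolute value, except with probability $0.02$. In the third, write $h=\sum_{l<J}(u_{l+1}-u_l)+r$, where $r=h-u_J$. By \eqref{eq:bal} for $\gamma$ and for $w$, the sum contributes at most $C\sum_{l<J}e_l\theta_l$.

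To handle $r$, put $\Delta=v-v_J$ and $F=[\lambda\Delta]_1\in\mathcal G_J$. Since $\|\gamma-w-\Delta\|_n\le20B\theta_J$,
\[
P_n(\Delta F)\le\tfrac A2\theta_J(e_J+\|F\|_n^2/e_J)=\tfrac A2e_J\theta_J+\|F\|_n^2/(2\lambda).
\]
Because $F^2\le\lambda\Delta F$, this implies $P_n(\Delta F)\le Ae_J\theta_J$. Since $|r|\le1$, we have $|\Delta r|\le\Delta F+r^2/\lambda$ pointwise, as is seen by separating the cases $|\lambda\Delta|\ge1$ and $|\lambda\Delta|<1$. Hence $|P_n\{(\gamma-w)r\}|\le Ce_J\theta_J$. The theorem follows from $e_J\theta_J\le2e_{J-1}\theta_{J-1}$ and $e_{-1}\theta_{-1}\le m^{-1/2}+K^{-1}$. \qed

\subsection{A family of hard populations}

Let $R\le n$. For $r=1,\dots,R$, take an integer $p_r\ge n^{240}$ and numbers $a_r,b_r\ge0$, not both zero, with $\sum_r(a_r^2+b_r^2)\le1/64$. Put
\[
\mu_r=64\max(a_r,b_r)^2,\qquad\bar a_r=a_r/\sqrt{\mu_r}\le\tfrac18,\qquad\bar b_r=b_r/\sqrt{\mu_r}\le\tfrac18 .
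\]

\paragraph{Covariates and losses.} The covariates are a group label in $\{0,\dots,R\}$ and blocks $U^r=(U^r_1,\dots,U^r_{p_r})$. In the source, group $r\ge1$ has probability $\mu_r$. Block $U^r$ consists of independent fair signs in group $r$ and is zero outside it. For $\sigma=\pm1$ and indices $S_r\in\{1,\dots,p_r\}$, set
\[
h=\tfrac12+\sigma\sum_r\bar a_rU^r_{S_r},\qquad w=1+\sum_r\bar b_rU^r_{S_r}.
\]
The loss is Bernoulli with mean $h$; for example, it is the Brier loss of $g\equiv0$ for a binary outcome. The $r$th summands have norms $a_r$ and $b_r$, and
\[
\psi=\tfrac12+\sigma\delta,\qquad\delta=\sum_ra_rb_r\le1/128 .
\]

\paragraph{Two arrangements into clusters.} The standard design has $n_c=\lceil m/K\rceil$ respondents per cluster and $n_0=2Kn_c\in[2m,4m]$ respondents in all. It satisfies B2. In the \emph{homogeneous} arrangement, every cluster has covariate distribution $Q$. The survey is then a simple random sample.

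In the \emph{clustered} arrangement, each individual has an unobserved position $Z$. In every cluster of stratum $j$, it is uniform on $((j-1)/K,j/K]$. Group $r$ corresponds to an interval of length $\mu_r$, which contains a subinterval $I_r$ of length $\mu_r\bar b_r$. Put $\rho=1/(100n_c)$. A randomly drawn cluster carries independent variables $T^r_i$. We set $T^r_{S_r}=1$, and every other $T^r_i$ equals $1$, $-1$, or $0$ with probabilities $\rho/2$, $\rho/2$, and $1-\rho$. For an individual in group $r$, the $U^r_i$ are independent signs, with means $T^r_i$ if $Z\in I_r$ and means zero otherwise.

Overall, a fraction $\bar b_r$ of group $r$ has $U^r_{S_r}$ forced to $1$, and all other signs are fair and independent. The density ratio is therefore $w$.

To check the design effect, generate $X$ from signs $V^r_i$ with conditional means $T^r_i$ and from randomness independent of $(T,V)$. Within a stratum, expand $\E[F(X)\mid V]$ in products of the nonconstant signs, with coefficients $F_J$ indexed by subsets $J$. Then
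\[
\Var\big[\E[F(X)\mid T]\big]=\sum_{J\ne\emptyset}\rho^{|J|}F_J^2\le\rho\Var[F(X)].
\]
The average within-stratum variance is at most $\Var_Q[F]$. Consequently,
\[
\Var[\tQ F]\le\frac{\rho+1/n_c}{2K}\Var_Q[F]=\frac{1.01}{n_0}\Var_Q[F].
\]
Both arrangements thus satisfy B1 and have all design effects at most $1.01$.

\begin{lemma}\label{lem:hard}
Put $\ell_r=(\log p_r)/400$. In each of the following cases, $|\hp-\psi|\ge\delta/2$ with probability at least $2/5$ for some member of the family.
\begin{itemize}
\item[(i)] $\hp$ is arbitrary, and $na_r^2\le\ell_r$ and $Mb_r^2\le\ell_r$ for all $r$.
\item[(ii)] $\hp$ is a conditional loss estimator, $na_r^2\le\ell_r$ for all $r$, and $\delta\ge1/n$.
\item[(iii)] $\hp$ is a weighting estimator, and either $mb_r^2\le\ell_r$ for all $r$, or $Mb_r\max(a_r,b_r)\le\ell_r$ for all $r$.
\end{itemize}
Case (ii) and the first alternative in (iii) use the homogeneous arrangement. The others use the clustered arrangement.
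\end{lemma}

\begin{proof}
Draw the $S_r$ independently and uniformly. In each case we give an event that determines $\sigma$ correctly whenever $|\hp-\psi|<\delta/2$, and show that its probabilities under $\sigma=\pm1$ differ by at most $1/5$. The average error probability is then at least $2/5$.

\paragraph{What the survey reveals in (i) and (iii).} In the homogeneous arrangement, let $\mathcal D$ be the survey. In the clustered arrangement, let $\mathcal D$ list, for each $r$, the vectors $T^r$ of the sampled clusters in the $J_r$ strata that meet $I_r$. In either case, the survey can be simulated from $\mathcal D$ without knowing $S$ or $\sigma$.

As a reference law, take $Q$ equal to the source covariate distribution in the first arrangement, and leave every $T^r_i$ unforced in the second. The density of $\mathcal D$ then factors as $\prod_r\lambda_r(S_r)$. The posterior of $S$ is therefore a product $\prod_r\pi_r$. Put $\chi_r=\sum_i\pi_r(i)^2$.

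Deleting the factor $\lambda_r$ gives a probability law, with expectation $\E_{-r}$, under which $S_r$ is independent of $\mathcal D$. By Cauchy--Schwarz,
\[
\E\chi_r=\E\pi_r(S_r)=\E_{-r}[\lambda_r(S_r)\pi_r(S_r)]\le\{\E_{-r}[\lambda_r(S_r)^2]/p_r\}^{1/2}.
\]
In the homogeneous arrangement, the second moment is $(1+b_r^2)^{n_0}\le\exp(4mb_r^2)$. In the clustered arrangement it is $(2/\rho)^{2J_r}$. Here $J_r\le K\mu_r\bar b_r+2$ and $\log(2/\rho)\le6\Lambda$, so its logarithm is at most
\[
96Mb_r\max(a_r,b_r)+24\Lambda .
\]
We have $24\Lambda\le60\log n\le(\log p_r)/4$. Also, the conditions in (i) imply $Mb_r\max(a_r,b_r)\le\ell_r$, because $M\le n$. The second moment is thus at most $p_r^{1/2}$ in every case, and
\begin{equation}\label{eq:coll}
\E\chi_r\le p_r^{-1/4}.
\end{equation}

\paragraph{Case (i).} We use the second moment method for mixtures \cite{ingster}. Given $\mathcal D$, compare the source sample with one whose losses are independent fair coins. If $S$ and $S'$ are independent posterior draws, one plus the chi-square divergence equals
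\[
\E\Big[\Big(1+4\sum_ra_r^2\,\mathbf 1\{S_r=S_r'\}\Big)^{2n}\,\Big|\,\mathcal D\Big]\le\exp(\Gamma),\qquad\Gamma=\sum_r\exp(8na_r^2)\chi_r .
\]
The total variation distance is at most $\min\{1,\frac12(\exp(\Gamma)-1)^{1/2}\}\le\sqrt\Gamma$. By \eqref{eq:coll}, $\E\Gamma\le\sum_rp_r^{-0.23}<1/400$. For either $\sigma$, the joint law of the data is therefore within $1/20$ of a law that does not depend on $\sigma$. Use the event $\{\hp\ge1/2\}$.

\paragraph{Case (ii).} We first show that the estimator needs only a short message from each respondent; the subsequent bound is in the spirit of \cite{act}. Put $N=2nn_0\le8n^2$ and
\[
\xi(x)=\lfloor2n\hh(x)\rfloor\bmod N,\qquad\hp'=\frac1N\Big\{\sum_{j=1}^{n_0}\xi(X_j)\bmod N\Big\},
\]
where the sum is over respondents. Rounding changes $\hp$ by at most $1/(2n)\le\delta/2$. If $|\hp-\psi|<\delta/2$, the rounded value lies in $(0,1)$ and so equals $\hp'$. In that case $|\hp'-\psi|<\delta$. We use the event $\{\hp'\ge1/2\}$.

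Given $\hh$, the laws of $\xi(X)$ under $Q$ and $P$ differ in total variation by at most $\sum_rD_r(S_r)$, where
\[
D_r(i)=\sum_{y=0}^{N-1}\big|P(U^r_i\,\mathbf 1\{\xi=y\})\big| .
\]
The $U^r_i$ are orthogonal and have norm at most one. Cauchy--Schwarz and Bessel's inequality thus give $\sum_iD_r(i)^2\le N$.

If the losses in group $r$ are replaced by fair coins, then $\hh$ is independent of $S_r$. The density of the actual law with respect to that law has second moment $(1+4a_r^2)^{2n}$. Therefore
\[
\E D_r(S_r)\le\{\exp(8na_r^2)N/p_r\}^{1/2}\le3np_r^{-0.49}.
\]
Drawing the respondents from $P$ in place of $Q$ thus changes the law of $\hp'$ by at most $3nn_0\sum_rp_r^{-0.49}<1/20$. After this change, $\hp'$ depends only on the source sample and independent randomness. The calculation of case (i), with uniform $\pi_r$, shows that replacing all losses by fair coins costs at most another $1/20$. The resulting law does not depend on $\sigma$.

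\paragraph{Case (iii).} Given the coefficients of the estimator, the event $\{\hp\ge1/2\}$ is a halfspace in $(L_1,\dots,L_{2n})$. Given the source covariates and $\mathcal D$, the losses are independent of these coefficients and independent across groups. Those in group $r$ have law $\sum_i\pi_r(i)F_{r,i}$, where $F_{r,i}$ is their law when $S_r=i$.

Now condition only on $\mathcal D$ and the source group labels. The random measure $F_{r,i}$ depends only on the source values of covariate $U^r_i$. These measures are therefore independent over $i$, and their common mean is the uniform law $F_r^0$. By Sauer's lemma, halfspaces cut out at most $2^{(2n+1)^2}$ subsets of a binary cube of dimension at most $2n$. Hoeffding's maximal inequality gives
\[
\E\max_{\text{halfspaces }H}\Big|\sum_i\pi_r(i)F_{r,i}(H)-F_r^0(H)\Big|\le3n\,\E\sqrt{\chi_r}\le3np_r^{-1/8}.
\]
A section of a halfspace is again a halfspace, so we can replace the laws of the groups by uniform laws one at a time. This changes $\Pr[\hp\ge1/2]$ by at most $3n\sum_rp_r^{-1/8}<1/20$. The resulting probability does not depend on $\sigma$.
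\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The term $m^{-1/2}$.} Let $X$ be one fair sign in the source. Take $h=(1+X)/2$ and $w=1\pm X/(20\sqrt m)$, with the homogeneous arrangement. These functions fit in the libraries of level zero. Each of the two survey laws has chi-square divergence at most $\exp(0.01)-1$ from the law with $w=1$, so they are within $1/5$ of each other in total variation. The two risks differ by $1/(20\sqrt m)$. This proves the bound $cm^{-1/2}$ for all estimators. It remains to prove the bound $c\cR^+$, and we may assume $\delta\ge1/n$ below, since smaller values are already covered.

\paragraph{Choice of the amplitudes.} Take $C_0=480$. The levels in $\cR^+$ form a range $l_0\le l<l_1$, which we may assume nonempty. Use one group for each of these levels, with $p_l=\lfloor\exp(2^l)\rfloor-1$. Then $\log p_l\ge2^{l-1}\ge240\log n$.

Let $x_l,y_l>0$ be sequences on this range with $x_{l+1}\ge\sqrt2x_l$. Put $\bar y_l=\max_{l\le r<l_1}y_r$, $\bar y_{l_1}=0$, and $y_l'=\bar y_l-\bar y_{l+1}$. Then
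\begin{equation}\label{eq:abel}
0\le y_l'\le y_l,\qquad\sum_{r\ge l}y'_r=\bar y_l,\qquad\sum_lx_l^2\le2x_{l_1-1}^2,\qquad\sum_lx_ly_l'\ge\tfrac14\sum_lx_ly_l .
\end{equation}
The last inequality follows by summation by parts, because $x_l-x_{l-1}\ge x_l/4$. With $c_1=1/30$, make the following choices:
\[
\begin{array}{lccc}
&x_l&y_l&(a_l,b_l)/c_1\\ \hline
\text{Part 1, }l_w\le l_h&s_l&\min(t_l,f_l)&(x_l,y_l')\\
\text{Part 1, }l_h<l_w&t_l&\min(s_l,e_l)&(y_l',x_l)\\
\text{Part 2}&s_l&f_l&(x_l,y_l')\\
\text{Part 3}&\sqrt{2^l/m}\ \text{ or }\ \min(t_l,t_l^2/e_l)&e_l&(y_l',x_l)
\end{array}
\]
In Part 3, use whichever sequence makes $\sum_lx_ly_l$ larger. In every row, $\sum_lx_ly_l\ge\cR^+/2$, so $\delta\ge c\cR^+$.

Since $x_l,y_l\le1$, \eqref{eq:abel} gives $\sum_l(a_l^2+b_l^2)\le3c_1^2<1/64$. Since $c_1^22^l\le\ell_l$, the conditions of the relevant case of Lemma \ref{lem:hard} hold. For the second sequence in Part 3, this uses $x_l\max(e_l,x_l)\le t_l^2$.

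\paragraph{The libraries.} Let $\cH_l$ and $\cW_l$ contain all functions obtained from the possible $h$ and $w$ by keeping only a subset of the summands with $r<l$. These libraries are nested and have at most $2\prod_{r<l}(p_r+1)\le\exp(2^l)$ members. Their approximation errors are at most $(\sum_{r\ge l}a_r^2)^{1/2}$ and $(\sum_{r\ge l}b_r^2)^{1/2}$, which vanish for $l\ge l_1$.

Now let $l<l_1$. Consider the nuisance function whose amplitudes are $c_1x_r$. By the definition of $l_1$, its sequence in B3 exceeds $x_{l_1-1}$ at level $l_1-1$, and hence at level $l$. Its approximation error is at most $\sqrt2c_1x_{l_1-1}$. For the other nuisance function, the error is at most $c_1\bar y_{\max(l,l_0)}$. This is below its sequence in B3, which is nonincreasing and dominates $y_r$. Thus B3 holds, and Lemma \ref{lem:hard} completes the proof. \qed

\subsection{Proofs for the examples}

\paragraph{Proof of Corollary \ref{cor:poly}.} Here $2^{l_h}\asymp n^{\alpha/(2+\alpha)}$. Because $\beta>2$, the terms $s_lf_l$ and $s_l\min(t_l,f_l)$ grow geometrically. Because $\alpha<2$, the terms $e_l\min(t_l,f_l)$ decay geometrically. So $\cR_{CL}$ and $\cR_{DR}$ have the orders of their terms at level $l_h-1$, and that level belongs to $\cR^+$ for large $n$. This gives the first two rates.

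For weighting, $e_l\theta_l=e_ls_l+\min(e_lt_l,t_l^2)$. The first part sums to $O(n^{-1/2})$. The second rises and then falls geometrically, with a peak of order $M^{-2/(2+\alpha)}$ at $2^l\asymp M^{\alpha/(2+\alpha)}$. At the peak, $\theta_l\le2t_l\asymp e_l=o(f_l)$, so this level belongs to $\cR^+_{IW}$ for large $n$. The same computation with $K$ in place of $M$ bounds $\overline{\cR}_{IW}$. \qed

\paragraph{Proof of Corollary \ref{cor:sparse}.} For the upper bounds, round the coefficients to multiples of $1/(dn)$ and truncate the density ratios at $B$. Together with the zero function, this gives libraries of logarithmic size at most $Ck$. Use them at the levels with $2^l\ge Ck$, and use $\{0\}$ below. For a correct model, its sequence in B3 can be taken to be $1$ below these levels and $1/n$ from then on. The high levels contribute $O(\log n/n)$ to each sum, and for $\cR_{DR}$ one correct model suffices for this. The low levels contribute at most $Ck/\sqrt{nM}$ to $\cR_{DR}$, $C\sqrt{k/n}$ to $\cR_{CL}$, and $C(\sqrt{k/m}+k/K)$ to $\overline{\cR}_{IW}$.

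For the lower bounds, use Lemma \ref{lem:hard} with $R=\lfloor d/2\rfloor$ and $p_r=\lfloor\sqrt p\rfloor$. The covariates are the $U^r_i$ and the indicators of groups $1,\dots,R$, padded with zeros. Both $\operatorname{logit}h$ and $\log w$ are linear in at most $2R$ of them, with coefficients in $[-1,1]$. For a small universal $c$, take $(a_r,b_r)/c$ to be
\[
\begin{array}{ll}
\big(\sqrt{\log p/n},\ \sqrt{\log p/M}\big)&\text{in case (i)},\\[3pt]
\big(\sqrt{\log p/n},\ 1/\sqrt d\big)&\text{in case (ii)},\\[3pt]
\big(1/\sqrt d,\ \sqrt{\log p/m}\big)\ \text{ or }\ \big(1/\sqrt d,\ \sqrt d\log p/M\big)&\text{in case (iii)}.
\end{array}
\]
Because $k\le M\le m\le n$, the conditions on $a_r$ and $b_r$ hold. The values of $\delta$ have orders $k/\sqrt{nM}$, $\sqrt{k/n}$, $\sqrt{k/m}$, and $k/M$. The bound $cm^{-1/2}$ follows from the two-point argument above, with $h=\operatorname{expit}(X)$ and a constant second covariate. It also covers the possibility $\delta<1/n$ in case (ii). \qed

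\end{document}
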